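\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\tq}{\widetilde{\mathbf{q}}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\zb}{\bar{\mathbf{z}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Distributed Nonconvex Sparse Learning: A Short Convergence Proof}
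\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit DSparsA, the algorithm of Sun and Scutari for minimizing a smooth nonconvex loss plus a difference-of-convex penalty over a time-varying digraph. We give a short, self-contained proof that the agents reach consensus and that every limit point is d-stationary, with no bound on the (sub)gradients. The proof rests on two observations: i) a single diameter inequality controls the consensus and tracking errors, so that neither has to enter a Lyapunov function; and ii) the squared proximal residual has finite total variation along the iterates, so that no best-response map or $\liminf$/$\limsup$ argument is needed. The original theorem also asserts that the iterates are bounded. We show that this clause is false as printed, and prove it for coercive objectives.
\end{abstract}

\noindent\textbf{Index Terms:} Distributed learning, gradient tracking, nonconvex optimization, proximal residual, time-varying digraph.

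\section{Introduction}

Sparse models are often learned by adding to a smooth loss a nonconvex penalty, such as SCAD, that is a difference of convex functions. When the data are split among $I$ agents, this leads to
\begin{equation}
\min_{\bx\in\K}\; U(\bx)\triangleq\sum_{i=1}^I f_i(\bx)+G^+(\bx)-G^-(\bx),\tag{P}\label{P}
\end{equation}
where $f_i$ is private to agent $i$, and the regularization weight $\lambda>0$ has been absorbed into $G^\pm$. For this problem Sun and Scutari \cite{SS17} proposed DSparsA, which combines successive convex approximation (SCA), push-sum averaging, and gradient tracking. Their main theorem, stated there without proof, guarantees consensus and d-stationarity of the limit points.

A proof must overcome three obstacles: i) the weights are only column stochastic, and the network mixes only over windows of time; ii) since gradients may be unbounded, the network errors cannot be bounded before descent is known, while descent depends on those errors; and iii) with a vanishing step-size, descent by itself gives stationarity only along a subsequence.

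The analyses in \cite{NEXT,SSP16,Notes,Block} avoid ii) by assuming bounded gradients. The closest work, and the only proof we know at the generality of \cite{SS17}, is its journal version \cite{SS19}. It first establishes geometric error decay for a perturbed push-sum protocol, and then builds a Lyapunov-like function that combines the average dynamics with the consensus and tracking errors. A short argument with such a combined function is given in \cite[Sec.~3]{CCS24}, but for proximal-gradient steps of constant size on a fixed, sufficiently well connected, undirected graph. The recent one-step analysis \cite{Alg26} handles windows through a time-varying quadratic norm, for smooth convex problems and doubly stochastic weights. Obstacle iii) is customarily treated by contradiction, following the excursions of a stationarity measure between two levels \cite{BT00}. For SCA methods this also calls for a study of the best-response map \cite{FSS15,NEXT}.

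In this paper each obstacle costs one estimate. For i), a contraction of diameters shows that the cumulative squared errors are at most a constant plus a multiple of the cumulative squared steps. For ii), we sum the descent inequality \emph{before} using this bound. The errors are then of second order in the step-size while the decrease is of first order, so no weights have to be tuned and no quantity has to be monotone. For iii), the series that descent has just shown to converge also dominates the increments of the squared proximal residual. Beyond elementary convexity, we use only the descent lemma and the basic properties of the proximal map.

Several ingredients are borrowed. Positivity of products of the weight matrices and contraction of diameters are classical \cite{Seneta,NO15}. Bounding cumulative errors by cumulative steps is the small-gain idea used for smooth unconstrained problems in \cite{Xu15,NOS17,TSS18}. Evaluating the smooth part of $U$ at the average and the nonsmooth part at the local copies comes from \cite{SS19,Block}. Our bound on the residual is a relative-error estimate in the spirit of \cite{ABS13}. The last step is a discrete form of the fact that $\psi,\psi'\in L^2(0,\infty)$ implies $\psi\to0$; a related lemma, which needs increments bounded by a multiple of the step-size, is used in \cite{Mairal}. Our contribution is the short route to the whole theorem that these ideas give when combined.

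\section{Distributed Learning Model}

We adopt the setting of \cite{SS17} and keep its labels for the assumptions.

\medskip\noindent\textbf{Assumption A (On the problem).}
\begin{itemize}
\item[\textbf{(A1)}] $\K$ is a nonempty closed convex subset of $\R^m$;
\item[\textbf{(A2)}] the $f_i$ are $C^1$ on an open set containing $\K$, and their gradients are Lipschitz on $\K$;
\item[\textbf{(A3)}] $G^+:\K\to\R$ is closed (lower semicontinuous) and convex, and $G^-$ is convex and smooth in the sense of A2;
\item[\textbf{(A4)}] $U$ attains its minimum over $\K$.
\end{itemize}
Closedness of $G^+$ is tacit in \cite{SS17}. It makes the subproblems of the algorithm solvable, and it is automatic when $G^+$ is finite and convex on a neighborhood of $\K$, as for all the penalties listed there. It cannot be omitted (cf.\ Sec.~\ref{sec:disc}).

\medskip\noindent\textbf{Network topology.} In slot $n$, agent $j$ can send to agent $i$ if $(j,i)$ belongs to an edge set $\mathcal{E}[n]$ on $\{1,\dots,I\}$.

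\medskip\noindent\textbf{Assumption B (On connectivity).} For some integer $B\ge1$, the union of the $\mathcal{E}[t]$ over each block $kB\le t<(k+1)B$, $k\ge0$, is strongly connected.

\begin{definition}[d-stationarity]
We call $\bz\in\K$ d-stationary if the directional derivative $U'(\bz;\bx-\bz)$ is nonnegative for every $\bx\in\K$.
\end{definition}

Let $H\triangleq\sum_i f_i-G^-$, and let $g$ equal $G^+$ on $\K$ and $+\infty$ elsewhere. Since $g$ is proper, closed and convex, the map $\prox(\bu)\triangleq\argmin_{\bx}\{g(\bx)+\frac12\norm{\bx-\bu}^2\}$ is well defined and $1$-Lipschitz, and \cite{Moreau}
\begin{equation}
\bx=\prox(\bx-\bq)\iff-\bq\in\partial g(\bx).\label{prox}
\end{equation}
We measure stationarity by the proximal residual
\[
J(\bz)\triangleq\norm{\bz-\prox(\bz-\nabla H(\bz))},\qquad\bz\in\K,
\]
which is, up to the choice of norm, the quantity plotted in the experiments of \cite{SS17}. It is Lipschitz on $\K$, because $\prox$ and $\nabla H$ are. Its zeros are d-stationary: if $J(\bz)=0$, then $-\nabla H(\bz)\in\partial g(\bz)$, and so $U'(\bz;\bx-\bz)=\nabla H(\bz)^\top(\bx-\bz)+g'(\bz;\bx-\bz)\ge0$.

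\section{Algorithm and Main Result}

Agent $i$ stores an estimate $\bx_i^n$, a gradient tracker $\by_i^n$, and a scalar $\phi_i^n$. DSparsA starts from $\bx_i^0\in\K$, $\by_i^0=\nabla f_i(\bx_i^0)$, $\phi_i^0=1$, and repeats two steps.

\medskip\noindent\textbf{Step 1: Local SCA.} Given a surrogate $\tf_i$ of $f_i$ and a step-size $\alpha_n\in(0,1]$, agent $i$ forms
\[
\widetilde F_i^n(\bx)\triangleq\tf_i(\bx;\bx_i^n)+\big(I\by_i^n-\nabla f_i(\bx_i^n)-\nabla G^-(\bx_i^n)\big)^\top(\bx-\bx_i^n)
\]
and computes
\begin{equation}
\tx_i^n=\argmin_{\bx\in\K}\big\{\widetilde F_i^n(\bx)+G^+(\bx)\big\},\qquad\bd_i^n=\tx_i^n-\bx_i^n,\qquad\bv_i^n=\bx_i^n+\alpha_n\bd_i^n.\label{local}
\end{equation}

\noindent\textbf{Assumption C (On the surrogates).} Each $\tf_i$ is differentiable in its first argument, with gradient $\nabla\tf_i$. There are $\tau,L>0$ such that, for every $\bx\in\K$,
\begin{itemize}
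\item[\textbf{(C1)}] $\nabla\tf_i(\bx;\bx)=\nabla f_i(\bx)$;
\item[\textbf{(C2)}] $\tf_i(\cdot\,;\bx)$ is $\tau$-strongly convex on $\K$;
\item[\textbf{(C3)}] $\nabla\tf_i(\bx;\cdot)$ is $L$-Lipschitz on $\K$.
\end{itemize}

\noindent\textbf{Step 2: Information mixing.} With weights $\bA^n=(a_{ij}^n)$, agent $i$ sets $\phi_i^{n+1}=\sum_j a_{ij}^n\phi_j^n$ and
\begin{equation}
\bx_i^{n+1}=\frac1{\phi_i^{n+1}}\sum_j a_{ij}^n\phi_j^n\bv_j^n,\qquad
\by_i^{n+1}=\frac1{\phi_i^{n+1}}\sum_j a_{ij}^n\big(\phi_j^n\by_j^n+\nabla f_j(\bx_j^{n+1})-\nabla f_j(\bx_j^n)\big).\label{mix}
\end{equation}

\noindent\textbf{Assumption D (On the weights).} There is $\kappa\in(0,1)$ such that, for every $n$,
\begin{itemize}
\item[\textbf{(D1)}] the diagonal entries of $\bA^n$ are at least $\kappa$;
\item[\textbf{(D2)}] an off-diagonal entry $a_{ij}^n$ is at least $\kappa$ when $(j,i)\in\mathcal{E}[n]$, and is zero otherwise;
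\item[\textbf{(D3)}] every column of $\bA^n$ sums to one.
\end{itemize}

\begin{theorem}\label{thm}
Let Assumptions A--D hold, and let $\alpha_n\in(0,1]$ satisfy $\sum_n\alpha_n=\infty$ and $\alpha_n\to0$. Then the iterates of DSparsA and their averages $\zb^n\triangleq\frac1I\sum_i\phi_i^n\bx_i^n$ have the following properties:
\begin{enumerate}
\item[(a)] $J(\zb^n)\to0$, and every limit point of $\{\zb^n\}$ is d-stationary for \eqref{P};
\item[(b)] $\norm{\bx_i^n-\zb^n}\to0$ for every $i$;
\item[(c)] $\sup_nU(\zb^n)<\infty$. In particular, $\{\zb^n\}$ is bounded if $U$ is coercive on $\K$, e.g., if $\K$ is bounded.
\end{enumerate}
\end{theorem}

\subsection{Discussion}\label{sec:disc}

We compare this statement with \cite[Th.~1]{SS17}. Both examples below are scalar and use the surrogate $\tf_i(x;u)=f_i'(u)(x-u)+\frac12(x-u)^2$.

\medskip\noindent\texttt{On the step-size.} The original theorem assumes $\sum_n\alpha_n^2<\infty$, which implies our condition $\alpha_n\to0$.

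\medskip\noindent\texttt{On boundedness.} The original theorem asserts that $\{\zb^n\}$ is bounded without assuming coercivity. This is false. Take $\K=\R$, $G^\pm=0$, and $f_i=f/I$ with $f(x)=x/(1+x^2)$. This function has a Lipschitz derivative and the unique minimizer $-1$. On the complete graph, with $a_{ij}^n=1/I$ and $x_i^0=2$, the agents remain identical and $\bar z^{n+1}=\bar z^n-\alpha_nf'(\bar z^n)$. Since $f'<0$ on $[2,\infty)$, this sequence increases. A finite limit $\ell$ would give $\min_{[2,\ell]}|f'|\cdot\sum_n\alpha_n\le\ell-2$, which is impossible. Thus $\bar z^n\to\infty$ for every admissible step-size. Part (c) restores the claim under coercivity, which is the hypothesis of the earlier paper \cite{SSP16}. Parts (a) and (b) do not need it.

\medskip\noindent\texttt{On closedness.} Take $I=1$, $\K=[0,2]$, $f_1(x)=x^2/2-x^3/3$, and $G^-=0$. Let $G^+(0)=1$ and $G^+=0$ on $(0,2]$. Then $G^+$ is convex but not closed, and $2$ minimizes $U$. From $x^0=1/2$ one gets $\widetilde x^n=(x^n)^2$ and $0<x^{n+1}\le(1-\alpha_n/2)x^n$. Hence $x^n\to0$, although $U'(0;1)=-\infty$. So the original theorem, too, must be read with $G^+$ closed.

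\section{Convergence Analysis}

Fix a run of the algorithm. The letter $C$ denotes a finite constant that may change from line to line and may depend on the run, but never on the indices $i$, $n$, $N$.

Put $p_i^n\triangleq\phi_i^n/I$ and $w_{ij}^n\triangleq a_{ij}^n\phi_j^n/\phi_i^{n+1}$. By Assumption D, $\mathbf p^n$ is a positive probability vector, $\bW^n=(w_{ij}^n)$ is row stochastic, and
\begin{equation}
\textstyle\sum_ip_i^{n+1}w_{ij}^n=p_j^n.\label{inv}
\end{equation}
Let matrices act on tuples $\bu=(\bu_1,\dots,\bu_I)$ of vectors by $(\bW\bu)_i=\sum_jw_{ij}\bu_j$. Then \eqref{mix} reads
\begin{equation}
\bx^{n+1}=\bW^n(\bx^n+\alpha_n\bd^n),\qquad\by^{n+1}=\bW^n(\by^n+\bh^n),\qquad\bh_i^n\triangleq\frac{\nabla f_i(\bx_i^{n+1})-\nabla f_i(\bx_i^n)}{\phi_i^n}.\label{rec}
\end{equation}
The points $\bv_i^n$, $\bx_i^n$, $\zb^n$ arise by convex combinations, so they stay in $\K$. Averaging \eqref{rec} by means of \eqref{inv}, and using the initial value of $\by$, gives
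\begin{equation}
\zb^{n+1}=\zb^n+\alpha_n\sum_ip_i^n\bd_i^n,\qquad I\sum_ip_i^n\by_i^n=\sum_i\nabla f_i(\bx_i^n).\label{avg}
\end{equation}

The seminorm $\Delta(\bu)\triangleq\max_{i,j}\norm{\bu_i-\bu_j}$ is the diameter of the convex hull of the $\bu_i$, so row-stochastic matrices do not increase it. The proof follows three scalars, which measure the direction, the step, and the network error:
\[
d_n\triangleq\max_i\norm{\bd_i^n},\qquad s_n\triangleq\alpha_nd_n,\qquad e_n\triangleq\Delta(\bx^n)+\Delta(\by^n).
\]
Note that $\norm{\zb^{n+1}-\zb^n}\le s_n$ and $\norm{\bx_i^n-\zb^n}\le e_n$. For a scalar sequence $\omega$, write $\norm{\omega}_N\triangleq(\sum_{n=0}^N\omega_n^2)^{1/2}$.

\subsection{The errors are controlled by the steps}

\begin{lemma}\label{lem}
Let $T\triangleq IB$ and $\delta\triangleq\kappa^T$. Then $\phi_i^n\ge\delta$ for all $i,n$. Moreover, if $\bu^{n+1}=\bW^n(\bu^n+\bb^n)$ and $\max_i\norm{\bb_i^n}\le\beta_n$ for all $n$, then $\omega_n\triangleq\Delta(\bu^n)$ satisfies $\norm{\omega}_N\le C(1+\norm{\beta}_N)$ for all $N$.
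\end{lemma}

\begin{proof}
Fix $n$ and $j$. As $t$ grows, the support of column $j$ of $\bA^t\cdots\bA^n$ contains $j$ and never shrinks, by D1. Until it is full, it gains an index during each block of Assumption B, because some edge of the block leaves it. Any $T$ consecutive slots contain $I-1$ blocks. Hence all entries of $\mathbf P\triangleq\bA^{n+T-1}\cdots\bA^n$ are positive, and therefore at least $\kappa^T=\delta$. It follows that $\phi_i^{n+T}\ge\delta\sum_j\phi_j^n\ge\delta$. For $n<T$, D1 gives $\phi_i^n\ge\kappa^n\ge\delta$.

The row-stochastic matrix $\mathbf Q\triangleq\bW^{n+T-1}\cdots\bW^n$ has entries $P_{ij}\phi_j^n/\phi_i^{n+T}\ge\delta p_j^n$. Thus $\mathbf Q=\delta\mathbf 1(\mathbf p^n)^\top+(1-\delta)\mathbf R$ with $\mathbf R$ row stochastic. The first term contributes the same vector to every agent, so $\Delta(\mathbf Q\bu)\le(1-\delta)\Delta(\bu)$. Unrolling $T$ steps of the recursion now gives
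\[
\omega_{n+T}\le(1-\delta)\omega_n+2(\beta_n+\dots+\beta_{n+T-1}).
\]
For $N\ge T$, take Euclidean norms over $0\le n\le N-T$. By the triangle inequality,
\[
\norm{\omega}_N-\norm{\omega}_{T-1}\le(1-\delta)\norm{\omega}_N+2T\norm{\beta}_N.
\]
So $\delta\norm{\omega}_N\le\norm{\omega}_{T-1}+2T\norm{\beta}_N$, which also holds trivially for $N<T$.
\end{proof}

Apply the lemma to $\bx^n$ with $\beta_n=s_n$. By \eqref{rec}, $\norm{\bx_i^{n+1}-\bx_i^n}\le\Delta(\bx^n)+s_n$. In view of A2 and $\phi_i^n\ge\delta$, the lemma then applies to $\by^n$ with $\beta_n=C(\Delta(\bx^n)+s_n)$. Together the two bounds give
\begin{equation}
\norm{e}_N\le C(1+\norm{s}_N)\qquad\text{for all }N.\label{gain}
\end{equation}

\subsection{Descent: proof of (b) and (c)}

Let $\bq_i^n\triangleq\nabla\widetilde F_i^n(\bx_i^n)$ and $\tq_i^n\triangleq\nabla\widetilde F_i^n(\tx_i^n)$. By C1, $\bq_i^n=I\by_i^n-\nabla G^-(\bx_i^n)$. By \eqref{avg}, $I\by_i^n$ is within $Ie_n$ of $\sum_j\nabla f_j(\bx_j^n)$. Since every $\bx_j^n$ is within $e_n$ of $\zb^n$,
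\begin{equation}
\norm{\bq_i^n-\nabla H(\zb^n)}\le Ce_n.\label{track}
\end{equation}
The optimality condition for \eqref{local} is
\begin{equation}
-\tq_i^n\in\partial g(\tx_i^n).\label{opt}
\end{equation}
Using \eqref{opt}, C2, and \eqref{track} in this order, we get
\begin{equation}
\begin{aligned}
g(\tx_i^n)-g(\bx_i^n)\le-(\tq_i^n)^\top\bd_i^n&\le-(\bq_i^n)^\top\bd_i^n-\tau\norm{\bd_i^n}^2\\
&\le-\nabla H(\zb^n)^\top\bd_i^n-\tau\norm{\bd_i^n}^2+Ce_nd_n.
\end{aligned}\label{dir}
\end{equation}

Define $V_n\triangleq H(\zb^n)+\sum_ip_i^ng(\bx_i^n)$. By convexity of $g$, $V_n\ge U(\zb^n)\ge\min_\K U$. The descent lemma for $H$ with \eqref{avg}, and convexity of $g$ with \eqref{inv}, give respectively
\begin{align*}
H(\zb^{n+1})&\le H(\zb^n)+\alpha_n\sum_ip_i^n\nabla H(\zb^n)^\top\bd_i^n+Cs_n^2,\\
\sum_ip_i^{n+1}g(\bx_i^{n+1})&\le\sum_ip_i^ng(\bv_i^n)\le\sum_ip_i^ng(\bx_i^n)+\alpha_n\sum_ip_i^n\big(g(\tx_i^n)-g(\bx_i^n)\big).
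\end{align*}
Add these and insert \eqref{dir}. The terms in $\nabla H$ cancel. Since $p_i^n\ge\delta/I$, we obtain, with $c\triangleq\tau\delta/I$,
\[
V_{n+1}\le V_n-c\,\alpha_nd_n^2+C(s_ne_n+s_n^2).
\]
Now sum over $n\le N$. By Cauchy--Schwarz and \eqref{gain}, $\sum_{n\le N}s_ne_n\le C(1+\norm{s}_N^2)$. As $s_n=\alpha_nd_n$, this yields
\[
V_{N+1}+\sum_{n=0}^N(c-C\alpha_n)\,\alpha_nd_n^2\le V_0+C\qquad\text{for all }N.
\]
Here $V_{N+1}$ is bounded below, and $c-C\alpha_n\ge c/2$ for all but finitely many $n$. Therefore $\sum_n\alpha_nd_n^2<\infty$ and $\sup_nV_n<\infty$. The second fact proves (c). The first gives $\sum_ns_n^2<\infty$, hence $\sum_ne_n^2<\infty$ by \eqref{gain}, which proves (b). We have also shown that
\begin{equation}
\sum_n\alpha_n(d_n+e_n)^2<\infty.\label{sum}
\end{equation}

\subsection{Stationarity: proof of (a)}

Fix any agent $i$ and write $J_n\triangleq J(\zb^n)$. By C1,
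\[
\tq_i^n-\bq_i^n=\big[\nabla\tf_i(\tx_i^n;\bx_i^n)-\nabla\tf_i(\tx_i^n;\tx_i^n)\big]+\big[\nabla f_i(\tx_i^n)-\nabla f_i(\bx_i^n)\big],
\]
and this has norm at most $Cd_n$ by C3 and A2. By \eqref{prox} and \eqref{opt}, $\tx_i^n=\prox(\tx_i^n-\tq_i^n)$. Since $\prox$ is $1$-Lipschitz, these facts and \eqref{track} give
\[
J_n\le2\norm{\zb^n-\tx_i^n}+\norm{\tq_i^n-\nabla H(\zb^n)}\le C(d_n+e_n).
\]
Since $J$ is Lipschitz, we also have $|J_{n+1}-J_n|\le C\alpha_nd_n$. Consequently
\[
\alpha_nJ_n^2+|J_{n+1}^2-J_n^2|\le\alpha_nJ_n^2+C\alpha_nd_n(2J_n+C\alpha_nd_n)\le C\alpha_n(d_n+e_n)^2,
\]
and the right side is summable by \eqref{sum}. The sequence $J_n^2$ thus has summable increments, so it converges. Its limit is zero, because $\sum_n\alpha_nJ_n^2<\infty$ while $\sum_n\alpha_n=\infty$. Every limit point of $\{\zb^n\}$ lies in $\K$ and, by continuity, is a zero of $J$. Hence it is d-stationary. This completes the proof of Theorem~\ref{thm}.\hfill$\square$

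\section{Conclusions}

The convergence of DSparsA follows from one diameter inequality, one summed descent inequality, and the finite variation of the squared proximal residual. The argument covers all the constraints, penalties, surrogates, networks, and step-sizes of \cite{SS17}. The only claim of the original theorem that it does not recover is boundedness without coercivity, and that claim is false.

\end{document}
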